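# On Stable Frequency-Weighted Reduction of Scalar Plants with an Enns-Type Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an a-priori $H_\infty$ error bound for frequency-weighted model reduction in terms of Enns' weighted Hankel singular values $\sigma_i$. The plant is stable with one input and one output, and the $\sigma_i$ are computed with the whole weight at the input. Suppose that the Bode magnitude plot of the weight consists of $k$ straight segments, up to a factor of two and a rational factor of order $k$. Slopes and jumps are arbitrary, and ideal stop bands are allowed. We prove that for every $r\ge1$ there is a stable model of order at most $c(r+k)$ whose weighted error is at most $(c/r)\sum_{i>r}\sigma_i$, where $c$ is an absolute constant. The term $k$ cannot be removed, even for monotone weights. The stable model comes from a fixed-point theorem, and $c$ is not optimized.

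## 1. Introduction

The Hankel singular values of a stable linear time-invariant plant show, before any reduction is made, how small an error a given order can achieve. Enns (1984) introduced frequency-weighted (FW) singular values to do the same for weighted errors. He conjectured that the error of his truncation is at most a fixed multiple of the sum of the discarded values. Van Gestel et al. (2001) refuted this for every multiple. Their result concerns one particular reduced model. It leaves open whether Enns' singular values control the error that *some* stable model of comparable order can reach. We study this question for scalar plants.

The existing bounds use other quantities. The bound of Kim et al. (1995) involves the intermediate truncated models. Wang et al. (1999) obtain stability and a bound by enlarging the Gramians. Block-diagonal solutions of Lyapunov inequalities (Zhou et al., 1995) and of their extended form (Sandberg, 2010) also give stability and a bound. Anand and Sandberg (2025) develop the extended approach for FW reduction, find its bound conservative, and ask why. Ideal filters lead to the Gramians of Gawronski and Juang (1990); Du and Benner (2016) derive in-band bounds from different, modified Gramians.

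Without a weight, an estimate of the form proved here follows from Hankel-norm approximation (Adamjan et al., 1971) and the theorem of Pekarskii (1988). For an invertible rational weight of low order, one can reduce the weighted plant and then divide by the weight. This costs a number of states proportional to the order of the weight, so it is of no use for steep or ideal filters. We are not aware of an earlier $H_\infty$ bound in terms of Enns' singular values that is uniform in the order and the dynamic range of the weight. Our contributions, all for scalar plants, are as follows.

1. For weights described by $k$ Bode segments, we prove that a stable model of order $O(r+k)$ has weighted error $O(r^{-1}\sum_{i>r}\sigma_i)$, with absolute constants (Theorem 1).
2. We show that an order proportional to $k$ is necessary for any reduction method, even if the weight is monotone (Theorem 2).
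3. We show that a known convex relaxation achieves the same bound if stability is not required (Proposition 5).
4. For input weights, we show that the bound of extended balanced truncation is never below $\sum_{i>r}\sigma_i$ and can exceed it by any factor (Proposition 6).

*Outline:* Section 2 states the problem and defines the class of weights. Section 3 contains the main results, and Section 4 discusses their scope. Examples follow in Section 5 and conclusions in Section 6.

*Notation:* We write $f\lesssim g$ if $f\le c'g$ for an absolute constant $c'$, and $f\asymp g$ if also $g\lesssim f$. The divided difference is $G[x,y]=(G(x)-G(y))/(x-y)$. The Hardy spaces of the upper and lower half-planes are $H^2_\pm\subset L^2(\mathbb R)$, with orthogonal projections $\Pi_\pm$. The essential supremum over frequency is $\|\cdot\|_\infty$. A function on an interval is *unimodal* if its superlevel sets are intervals. This includes monotone functions.

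## 2. Problem description

Consider a continuous-time plant $G(s)=D+C(sI-A)^{-1}B$ with weights $W_o$ and $W_i$. For a scalar plant, the weighted error depends only on $w(\omega)=|W_o(j\omega)W_i(j\omega)|$.

**Assumption 1.** The plant is real, has one input and one output, and $A$ is Hurwitz. The function $w$ is bounded, measurable and even. $\triangleleft$

We seek a real, proper, stable model $\hat G$ of low order for which $\|w(G-\hat G)\|_\infty$ is small. The weights need not be rational. We measure them by how hard their Bode plot is to draw.

**Definition 1.** A *template of complexity $k$* is a bounded function
$$
w_0(\omega)=|V(j\omega)|\,\beta_l\,|\omega|^{\alpha_l}\qquad\text{for }|\omega|\in I_l. \tag{1}
$$
Here at most $k$ intervals $I_l$ partition $(0,\infty)$, the numbers $\beta_l\ge0$ and $\alpha_l\in\mathbb R$ are arbitrary, and $V$ is real rational of order at most $k$. A weight has *complexity $k$* if $w_0\le w\le2w_0$ almost everywhere for such a template. $\triangleleft$

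### 2.1 Enns' singular values

With the whole weight at the input, Enns' Gramians are given by
$$
P=\frac1{2\pi}\int_{\mathbb R}w(\omega)^2(j\omega I-A)^{-1}BB^*(j\omega I-A)^{-*}\,d\omega,\qquad A^*Q+QA+C^*C=0. \tag{2}
$$
His singular values are $\sigma_i=\sqrt{\lambda_i(PQ)}$, listed in decreasing order and continued by zeros.

In the propositions of Section 3 and in Appendices A–D, we use the variable $x=js$ and allow complex coefficients. Frequencies are then real, and stable poles lie in the open lower half-plane. Factoring $G[x,y]$ through the state space shows that the $\sigma_i$ are the singular values of the operator
$$
(Lf)(y)=\frac1{2\pi}\int_{\mathbb R}G[x,y]\,w(x)f(x)\,dx,\qquad\text{that is,}\quad Lf=j\,\Pi_+\big(G\,\Pi_-(wf)\big). \tag{3}
$$

## 3. An Enns-type error bound

**Theorem 1.** There is an absolute constant $c$ with the following property. Let Assumption 1 hold and let $w$ have complexity $k$. Then for every $r\ge1$ there is a real, proper, stable model $\hat G$ of order at most $c(r+k)$ such that
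$$
\|w(G-\hat G)\|_\infty\le\frac cr\sum_{i>r}\sigma_i. \qquad\square \tag{4}
$$

All proofs are collected in the appendix. The constant does not depend on the plant, or on the slopes, corner frequencies and levels of the weight. Only the number $k$ enters the result, and the next theorem shows that it must.

**Theorem 2.** For every $k\ge3$ and $\delta>0$, there are a stable plant and a weight of complexity $k+1$, nonincreasing in $|\omega|$, such that $\sum_{i>1}\sigma_i<\delta$ while every real stable model of order at most $k-3$ has weighted error at least $1/4$. $\square$

Thus no bound like (4) holds for all weights at an order that depends on $r$ alone, whatever the reduction method.

**Remark 1.** The factor $1/r$ in (4) cannot be replaced by $o(1/r)$. If $w=1$ and $G$ is all-pass of order $n$, then $\sigma_1=\dots=\sigma_n=1$, and every stable model of lower order has error at least one. Now take $r$ close to $n/(2c)$. $\triangleleft$

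Theorem 1 rests on three propositions. In all three, $G$ is a stable scalar plant, $w$ is a nonzero template of complexity $k$, $r\ge2$, and $\tau$ is any number with
$$
r\tau>\sum_i\min(\sigma_i,\sigma_{r+1}). \tag{5}
$$

The first proposition selects $r$ poles. To each frequency $y$ it attaches a model with these poles that is accurate near $y$. The important point is that these models form a family with only two parameters, however large $r$ is.

**Proposition 3.** There are a polynomial $a$ of degree $r$ with zeros in the open lower half-plane, and real polynomials $\pi_i$ of degree $i\le r$, such that
$$
\pi_r(x)\pi_{r-1}(y)-\pi_{r-1}(x)\pi_r(y)=(x-y)K(x,y),\qquad K(x,y)=\sum_{i<r}c_i\pi_i(x)\pi_i(y), \tag{6}
$$
with all $c_i>0$, and such that the following holds. There are polynomials $p_y$, $y\in\mathbb R$, of degree at most $r$, with $p_y(y)=a(y)G(y)$ and $p_y-p_0\in\operatorname{span}(\pi_{r-1},\pi_r)$. They satisfy
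$$
w(x)\left|G(x)-\frac{p_y(x)}{a(x)}\right|\le|x-y|\,\mu(x)\mu(y)\qquad(x,y\in\mathbb R), \tag{7}
$$
where $\mu\ge0$ is continuous wherever $w$ is, and $\int\mu^2\le4\pi r\tau$. $\square$

The second proposition makes the local models accurate at all frequencies at once, apart from a correction of low rank. This is the step that uses Definition 1.

**Proposition 4.** For each $\Omega>0$, there is a linear space $\mathcal S$ of functions with $\dim\mathcal S\lesssim r+k$ and the following property. For every $y\in[-\Omega,\Omega]$ there are a polynomial $\hat p_y$ of degree at most $r$ and $S_y\in\mathcal S$ such that
$$
\left|w(x)\Big(G(x)-\frac{\hat p_y(x)}{a(x)}\Big)-(x-y)S_y(x)\right|\lesssim\tau \tag{8}
$$
for all $x\in[-\Omega,\Omega]$ outside a finite set that does not depend on $y$. $\square$

The third proposition removes the correction by a dimension count and convex duality.

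**Proposition 5.** There are an absolute constant $c_*$, an integer $m\lesssim r+k$ depending only on $r$ and $k$, and polynomials $\Psi\not\equiv0$ and $\Phi$ of degree at most $2m$, such that
$$
\Psi\ge0,\qquad w\,|G\Psi-\Phi|\le c_*\tau\,\Psi\quad\text{almost everywhere on }\mathbb R. \qquad\square \tag{9}
$$

The model $\Phi/\Psi$ is accurate, but its poles come in mirror pairs. To obtain a stable model, we apply Proposition 5 to the stable part of $G$ times an antistable all-pass function. This operation does not increase Enns' singular values. A fixed-point argument shows that the all-pass function can be chosen to have exactly the unstable poles of the resulting model. Dividing by it then cancels them.

## 4. Discussion

We discuss three points: the relation to extended balanced truncation, computation, and other classes of plants.

### 4.1 Relation to extended balanced truncation

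The bilinear transformation preserves order, stability and weighted error. It also preserves the singular values of (3). Theorem 1 therefore holds in discrete time, with the template drawn in the transformed frequency.

Consider a stable scalar discrete-time plant with a stable rational input weight $W$ and no output weight. Anand and Sandberg (2025) bound the error at order $r$ by $\gamma_{eb}(r)=2\sum_{i>r}\sqrt{\lambda_i(RN)}$. Here $R$ and $N$ are the plant blocks of symmetric block-diagonal solutions of the extended Lyapunov inequalities.

**Proposition 6.** All such solutions satisfy $\gamma_{eb}(r)\ge\sum_{i>r}\sigma_i$. If the plant is minimal of order $n>r$ and $|W(1)|\ge1$, then $\gamma_{eb}(r)$ is also bounded below by a positive number that depends only on the plant. $\square$

This identifies one source of conservatism. The block-diagonal Gramians must majorize Enns' Gramians, and they cannot follow them as the weight becomes selective (Example 2). Theorem 1 avoids that loss. At order $c(r+k)$, it gives an error of at most $c\,\gamma_{eb}(r)/r$.

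### 4.2 Computation

The sum in (4) requires only the Gramians (2). Condition (9) is convex in $(\Psi,\Phi)$, and it is the relaxation of Sou et al. (2008). Proposition 5 is thus an a-priori guarantee for their method, before its stabilization step.

Theorem 1 itself is an existence result. We do not give a convergent iteration for the fixed point, and the constant produced by our proof is large. The theorem makes no claim at the order $r$ itself, or about Enns' truncated model.

### 4.3 Multivariable plants

For a plant with $n_u$ inputs, $n_y$ outputs and a scalar weight, Theorem 1 can be applied to each entry. The singular values of an entry are at most those of the plant. This multiplies the order by $n_un_y$ and the error by $\sqrt{n_un_y}$. Matrix-valued weights are not covered.

## 5. Examples

The following examples are analytical.

**Example 1.** A Butterworth filter of any order $q$ has complexity two, with template $\min(1,|\omega|^{-q})/\sqrt2$. Hence (4) holds at order $c(r+2)$, however steep the filter is. A piecewise constant weight with $k$ pieces has complexity $k$ for all levels, including zero.

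More generally, suppose that $\log w$ has finite total variation $T$ on $(0,\infty)$. Cutting each time the variation grows by $\log2$ gives $k\le1+T/\log2$, whether or not the weight is rational. $\square$

**Example 2.** Fix a minimal discrete-time plant of order $n$. Let $W$ be the bilinear image of a Butterworth filter whose cut-off frequency tends to zero. Then $P\to0$, so the bound (4) tends to zero at the fixed order $3c$. By Proposition 6, $\gamma_{eb}$ stays bounded away from zero at every order below $n$. $\square$

**Example 3.** No analogue of Theorem 1 holds if both Gramians are weighted. Let $W_o$ and $W_i$ be the indicator of $[-1,1]$. Enns' singular values are then those of the kernel $G[x,y]/2\pi$ on $L^2[-1,1]$. The stable plants
$$
G_q(s)=\frac{1-\big(10s/(s+18)\big)^q}{s-2}
$$
converge to $1/(s-2)$ uniformly on $|s|\le3/2$. By Cauchy's formula, their kernels converge in nuclear norm to a kernel of rank one. Hence the sum of all but the first singular value tends to zero.

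On the other hand, stable models of bounded order cannot converge to $1/(s-2)$ on the band. A limit of their normalized denominators would vanish at $s=2$, contradicting Hurwitz's theorem. $\square$

## 6. Conclusions

For scalar plants, Enns' input-weighted singular values do bound the achievable weighted $H_\infty$ error of stable models, provided that the order grows by a constant factor and by the complexity of the Bode plot of the weight. The second increase is unavoidable. An efficient construction with moderate constants, and an extension to matrix-valued weights, remain open.

## Appendix A. Proof of Proposition 3

We use the following theorem of Treil and Volberg (1994). Let $\Gamma:H_1\to H_2$ be a compact operator between Hilbert spaces with $\Gamma S_1=S_2\Gamma$. Suppose that $S_1$ is bounded, $\|S_1F\|\ge\|F\|$ for all $F$, and $\|S_2\|\le1$. Then there is a closed $S_1$-invariant subspace of codimension at most $r$ on which the norm of $\Gamma$ is at most its $(r+1)$-st singular value.

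We may replace $w$ by $\max(w,\eta)$ with a small $\eta>0$. Indeed, (5) persists, and (7) for the larger weight implies (7) for $w$.

Let $H_1$ be $H^2_-$ with the equivalent Hilbert norm $\min\{\|f\|_2:\Pi_-(wf)=F\}$. Let $H_2=H^2_+$ and $\Gamma F=\Pi_+(GF)$. By (3), the singular values of $\Gamma$ are the $\sigma_i$. Put
$$
b=\frac{x+j}{x-j},\qquad S_1F=bF,\qquad S_2F=\Pi_+(bF).
$$
Then $\Gamma S_1=S_2\Gamma$ and $\|S_2\|\le1$. If $\Pi_-(wf)=bF$, then $\Pi_-(w\bar bf)=F$. Hence $\|S_1F\|\ge\|F\|$ in $H_1$, and the theorem applies.

By Beurling's theorem, the invariant subspace consists of the functions that vanish on a set of at most $r$ points of the lower half-plane, counted with multiplicity. Add points if necessary, and let $a$ be a polynomial of degree $r$ with these zeros. With $\mathcal R=\{p/a:\deg p<r\}$, Cauchy's formula gives
$$
\|Lf\|_2\le\sigma_{r+1}\|f\|_2\quad\text{whenever }\int wfg\,dx=0\text{ for all }g\in\mathcal R. \tag{A.1}
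$$

Let $E(\cdot,y)$ be $G[\cdot,y]$ minus its orthogonal projection onto $\mathcal R$ in $L^2(w^2dx)$. The kernel $w(x)E(x,y)/2\pi$ represents $L$ composed with the orthogonal projection onto the subspace in (A.1). Its singular values $s_i$ therefore satisfy $s_i\le\min(\sigma_i,\sigma_{r+1})$. Write its singular value decomposition as
$$
w(x)E(x,y)=2\pi\sum_is_if_i(x)g_i(y).
$$
The functions $f_i/w$ and $g_i$ are rational without real poles, so this identity holds at every point. Put $\mu^2=2\pi\sum_is_i(|f_i|^2+|g_i|^2)$. Then $w(x)|E(x,y)|\le\mu(x)\mu(y)$ and $\int\mu^2\le4\pi r\tau$.

The function $G(x)-(x-y)E(x,y)$ equals $G(y)$ plus $x-y$ times an element of $\mathcal R$. It therefore has the form $p_y/a$ with $\deg p_y\le r$. This gives (7) and $p_y(y)=a(y)G(y)$.

If $\deg p\le r-2$, then $(x-y)p/a\in\mathcal R$. Since $y$ is real, $G-p_y/a=(x-y)E(\cdot,y)$ is orthogonal to $p/a$. Thus $p_y-p_0$ is orthogonal to all polynomials of degree at most $r-2$ for the measure $w^2|a|^{-2}dx$.

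Let $\pi_0,\dots,\pi_{r-1}$ be the monic orthogonal polynomials of this measure, and put
$$
\pi_r=x\pi_{r-1}-\frac{\|\pi_{r-1}\|^2}{\|\pi_{r-2}\|^2}\,\pi_{r-2}.
$$
The polynomials of degree at most $r$ with the above orthogonality form a two-dimensional space, and it contains $\pi_{r-1}$ and $\pi_r$. Finally, (6) is the Christoffel–Darboux identity for the three-term recurrence of the $\pi_i$. $\blacksquare$

## Appendix B. Proof of Proposition 4

We pass through a piecewise approximation, as is common in rational approximation (Petrushev and Popov, 1987). The counting of scales and the splitting into near and far terms follow ideas of Callahan and Kosaraju (1995) and Greengard and Rokhlin (1987).

Assume that $w$ does not vanish almost everywhere on $[-\Omega,\Omega]$, as otherwise there is nothing to prove. Put
$$
t=\frac{\pi_r}{\pi_{r-1}},\qquad v=w\Big|\frac{\pi_{r-1}}a\Big|,\qquad\varphi=\frac{aG-p_0}{\pi_{r-1}}.
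$$
By (6), $\pi_r$ and $\pi_{r-1}$ have no common real zero, and $t'=K(x,x)/\pi_{r-1}^2>0$. Write $p_y-p_0=\pi_{r-1}\ell_y(t)$ with $\ell_y$ a complex affine function. Wherever the terms are defined,
$$
v(x)\,|\varphi(x)-\ell_y(t(x))|\le|x-y|\,\mu(x)\mu(y),\qquad\ell_y(t(y))=\varphi(y). \tag{B.1}
$$

Let $X\subset[-\Omega,\Omega]$ be a finite set containing $\pm\Omega$. We call the components of $[-\Omega,\Omega]\setminus X$ *gaps*. Put $d_x=\operatorname{dist}(x,X)$ and
$$
\kappa(x,y)=1+\frac{|x-y|}{\sqrt{d_xd_y}}\asymp\frac{|x-y|+d_x+d_y}{\sqrt{d_xd_y}}.
$$
Each gap consists of two *halves*, and each half has one endpoint $x_0\in X$, its *base*. For a half of length $l$, an integer $i$ is *occupied* if $2^i\le l$ and $2^i<|b-x_0|\le2^{i+1}$ for some $b\in X$.

**Lemma 7.** The number of occupied integers, summed over all halves, is at most $8|X|$.

*Proof.* Integers with $2^{i+1}\ge l$ contribute at most two per half, hence at most $4|X|$ in total.

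Let $n_i$ be the least number of closed intervals of length $2^i$ that cover $X$. Split $X$ into clusters at the gaps longer than $2^{i+2}$. Both $n_i$ and $n_{i+2}$ are additive over these clusters. If $i$ is occupied and $2^{i+1}<l$, then $x_0$ is an extreme point of a cluster that also contains $b$. In a cover by intervals of length $2^i$, the points $x_0$ and $b$ lie in different intervals, and these two fit into one interval of length $2^{i+2}$. The cluster thus contributes at least one to $n_i-n_{i+2}$. So at most $2(n_i-n_{i+2})$ halves arise for this $i$, and the sum over $i$ is at most $4|X|$. $\blacksquare$

### Step 1: A partition

We construct $X$ with $|X|\lesssim r+k$ such that every gap $J$ has the following properties.

- (a) $\pi_{r-1}$ has no zero in $J$, and $\int_J\mu^2\le4\pi\tau$.
- (b) $K(x,y)\ge\frac12\sqrt{K(x,x)K(y,y)}$ on the closure of $J$.
- (c) Either $w=0$ on $J$, or $v$ is positive, smooth and monotone, and $1/v$ is a convex or concave function of $t$.

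Property (a) takes at most $2r$ cuts.

For (b), consider the curve $x\mapsto(\sqrt{c_i}\,\pi_i(x))_{i<r}/\sqrt{K(x,x)}$ on the unit sphere. It meets each hyperplane through the origin at most $r-1$ times. By Crofton's formula, its length is $\pi$ times the mean number of such intersections (see Edelman and Kostlan, 1995). So the curve splits into at most $3r$ arcs of length at most $\pi/3$, which gives (b).

For (c), cut at $0$, at the corners of the template, and at the real zeros and poles of $|V|$. On a segment with slope $\alpha$ and nonzero level, $f=1/v$ satisfies $xf'/f=h_0-\alpha$. Here $h_0$ is real rational, has degree $\lesssim r+k$, and is the same for all segments. Furthermore,
$$
\frac{x^2t'^2}{f}\,\frac{d^2f}{dt^2}=(h_0-\alpha)^2-\Big(1+\frac{xt''}{t'}\Big)(h_0-\alpha)+xh_0'=(\alpha-h_1)^2-h_2,
$$
where $h_1$ and $h_2$ have the same three properties as $h_0$. Cut at the real zeros and poles of those among
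$$
h_0',\qquad h_1',\qquad h_2,\qquad4h_2h_1'^2-h_2'^2
$$
that do not vanish identically.

On each resulting interval, $h_0$ is monotone. Also, either $h_2\le0$, or both functions $h_1\pm\sqrt{h_2}$ are monotone, since the product of their derivatives is $(4h_2h_1'^2-h_2'^2)/(4h_2)$. If this product vanishes identically, then one of the two functions is constant and the other differs from $2h_1$ by a constant, so the conclusion still holds. Three more cuts per interval now fix the signs of $f'$ and $d^2f/dt^2$. This proves (c).

### Step 2: One affine function for each gap

Let $J$ be a gap with $v>0$. We show that there is an affine function $\ell_J$ with
$$
v\,|\varphi-\ell_J(t)|\lesssim\tau\quad\text{on }J. \tag{B.2}
$$
Let $x_+$ be an end of $J$ at which $v$ is largest, and let $x_-$ be the other end. Since $w$ is bounded, $\pi_{r-1}(x_+)\neq0$. We use $u=|t(x)-t(x_+)|\in(0,U)$ as the coordinate on $J$, where $U\le\infty$.

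The function $v$ is nonincreasing in $u$, and $uv$ is unimodal. Indeed, if $f=1/v$ is concave, then $f/u$ is nonincreasing. If $f$ is convex, then the sublevel sets of $f/u$ are intervals.

Put $\nu=\mu/\sqrt{t'}$, so that $\int\nu^2du\le4\pi\tau$. By (6) and (b), $|t(x)-t(y)|\ge\frac12|x-y|\sqrt{t'(x)t'(y)}$. Let $b(u')$ be the slope, with respect to $u$, of the function $\ell_y$ attached to the point with coordinate $u'$. Then (B.1) gives
$$
v(u)\,|\varphi[u,u']-b(u')|\le2\nu(u)\nu(u').
$$
By continuity, this also holds for $u=u'$.

Let $\chi(u)=\varphi[u/2,u]$ and $g(u)=\nu(u)^2+\nu(u/2)^2$. Since $v(u/2)\ge v(u)$,
$$
v(u)|\varphi'(u)-\chi(u)|\le3g(u),\qquad v(u)|\varphi'(u/2)-\chi(u)|\le3g(u).
$$
Differentiation gives $u\chi'=2(\varphi'(u)-\chi)-(\varphi'(u/2)-\chi)$. Hence $uv|\chi'|\le9g$ and $v|(\varphi-u\chi)'|\le12g$, where $\int g\,du\le12\pi\tau$.

If a weight $\rho>0$ is unimodal and $\int\rho|h'|<\infty$, then $\rho|h-h_*|\le\int\rho|h'|$, where $h_*$ is the value or limit of $h$ at the peak of $\rho$. Apply this to $(\rho,h)=(uv,\chi)$ and to $(v,\varphi-u\chi)$. Adding the two estimates gives (B.2).

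### Step 3: Admissible functions

On $J$, put $\lambda_0=1-u/U$ and $\lambda_1=u$, with $\lambda_0=1$ if $U=\infty$. Both $v\lambda_0$ and $v\lambda_1$ are bounded and unimodal. For an affine function $\ell$, write
$$
(\ell_J-\ell)(t)=f_{J,0}(\ell)\,\lambda_0+f_{J,1}(\ell)\,\lambda_1.
$$
The $f_{J,i}$ are affine forms on the two-dimensional space of all $\ell$. We call $\ell$ *admissible at $y$* if
$$
v(x)\lambda_i(x)\,|f_{J,i}(\ell)|\lesssim\tau\,\kappa(x,y) \tag{B.3}
$$
for all gaps $J$ with $v>0$, all $x\in J$, and $i=0,1$.

We claim that an admissible function exists at every $y$ in a gap. By (a), there is $y'$ with $|y'-y|\le d_y/2$ and $\mu(y')^2\le4\pi\tau/d_y$. Take $\ell=\ell_{y'}$.

To verify (B.3), put $\xi(x)=|x-x_+|/|x-x_-|$ and $\varrho=\lambda_1/\lambda_0$. The polynomials $\pi_{r-1}\lambda_1$ and $\pi_{r-1}\lambda_0$ lie in $\operatorname{span}(\pi_{r-1},\pi_r)$ and vanish at $x_+$ and $x_-$, respectively. By (6), they are multiples of $(x-x_\pm)K(x,x_\pm)$. By (b) and the Cauchy–Schwarz inequality, $\varrho$ is therefore within a factor of two of a constant multiple of $\xi$.

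Fix $x\in J$, and consider the two intervals on which $\xi/\xi(x)$ lies in $[1/2,1]$ and in $[1/32,1/16]$. At each point $z\in J$ we have $1\le d_z|(\log\xi)'(z)|\le2$. So these intervals have length $\asymp d_x$, lie within distance $\lesssim d_x$ of $x$, and have distance $\asymp d_x$ from $X$. By (a), they contain points $x'$ and $x''$, respectively, at which $\mu^2\lesssim\tau/d_x$.

By (B.1) and (B.2), $v|(\ell_J-\ell)(t)|\lesssim\tau\kappa(x,y)$ at both points. The value of $v\lambda_0$ there is at least its value at $x$. Hence
$$
v(x)\lambda_0(x)\,|f_{J,0}(\ell)+\varrho(z)f_{J,1}(\ell)|\lesssim\tau\kappa(x,y)\qquad\text{for }z=x',x''.
$$
Now $\varrho(x')\ge2\varrho(x'')$ and $\varrho(x)\le8\varrho(x')$. Subtracting the two expressions gives (B.3) for $i=1$, and the case $i=0$ follows.

### Step 4: A piecewise constant choice

We show that admissible functions can be chosen constant on $\lesssim|X|$ intervals of $y$. Fix a half with base $x_0$, length $l$, and $n_0$ occupied integers. For $y$ in this half, put $d=d_y=|y-x_0|$. With $z=|x-x_0|$, we have
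$$
\kappa(x,y)\asymp\frac{\max(z,d)}{\sqrt{d_xd}}.
$$
Hence one admissible function serves all $d\in[l/2,l]$. For each occupied $i$, one also serves all $d\in[2^{i-1},2^{i+2}]\cap(0,l]$.

The remaining values of $d$ form at most $n_0+1$ intervals. Fix one of them, $T$. No distance $|b-x_0|$ with $b\in X$ is within a factor of two of a point of $T$. So the points $x$ with $z\in T$ lie in at most two gaps and satisfy $z/2\le d_x\le z$.

In (B.3), divide by $\kappa$ and take the supremum over $x\in J$ separately for $z$ below $T$, in $T$, and above $T$. Up to absolute constants, admissibility at $d\in T$ becomes a finite system
$$
\beta_\iota(d)\,|f_\iota(\ell)|\le c'\tau. \tag{B.4}
$$
By Step 3, it is solvable for every $d\in T$, with an absolute constant $c'$. The coefficients are of three kinds.

- For $z$ below $T$, they are constant multiples of $d^{-1/2}$.
- For $z$ above $T$, they are constant multiples of $d^{1/2}$.
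- For $z\in T$, there are at most four, each of the form $\sup_{z\in T}v\lambda_i\min(\sqrt{z/d},\sqrt{d/z})$.

Coefficients of the last kind are unimodal in $d$. Indeed, each superlevel set is a union of intervals, one around each point of a superlevel set of $v\lambda_i$. The constraints thus form at most six families, and within a family the coefficients are multiples of one unimodal function.

For each $d$, choose the pair $\iota,\iota'$ that maximizes $\beta_\iota\beta_{\iota'}$ times the absolute determinant of the linear parts of $f_\iota$ and $f_{\iota'}$. The maximum is positive, since the linear parts of $f_{J,0}$ and $f_{J,1}$ are independent. Let $\hat\ell$ be the common zero of the chosen forms.

By Cramer's rule, the linear part of every weighted form is a combination of the two chosen ones, with coefficients of modulus at most one. Comparing $\hat\ell$ with a solution of (B.4) shows that $\hat\ell$ satisfies (B.4) with $3c'$ in place of $c'$.

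For a given pair of families, the best pair of constraints can be taken independent of $d$. So at most 21 functions $\hat\ell$ are needed on $T$. Each violates the relaxed system on a union of at most six intervals, and hence satisfies it on a union of at most seven. These intervals cover $T$.

By Lemma 7, the total number of intervals over all halves is $\lesssim|X|$. We add their endpoints to $X$, which can only increase $\kappa$. **From now on, gaps, halves, $d_x$ and $\kappa$ refer to the enlarged set.** It still has $\lesssim r+k$ points.

Each gap $I$ now carries an affine function $\ell^I$. Put $F_I(x)=v(x)(\ell_J-\ell^I)(t(x))$, where $J$ is the old gap containing $x$, and put $F_I=0$ where $w=0$. Then
$$
|F_I(x)|\lesssim\tau\,\kappa(x,y)\qquad(x\notin X,\ y\in I). \tag{B.5}
$$

### Step 5: The low-rank correction

Let $\zeta_I$ be the midpoint of $I$ plus $j|I|$. For $y$ in the closure of $I$, put
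$$
e(x,y)=\frac1{x-y}-\frac1{x-\zeta_I}=\frac{y-\zeta_I}{(x-y)(x-\zeta_I)}.
$$
Let $\Delta=\operatorname{dist}(x,I)$. If $x\notin I$, then $\Delta\ge d_x$. Applying (B.5) at the point of $I$ at distance $\min(\Delta,|I|/2)$ from the end nearest to $x$ gives
$$
|F_I(x)|\lesssim\frac{\tau\Delta}{\sqrt{d_x\min(\Delta,|I|)}},\qquad\text{while}\qquad|(x-y)e(x,y)|\lesssim\frac{\min(\Delta,|I|)}\Delta.
$$
If $x\in I$, then $|F_I(x)|\lesssim\tau$ and $|(x-y)e(x,y)|\lesssim1$. In both cases,
$$
|F_I(x)(x-y)e(x,y)|\lesssim\tau\sqrt{1+\Delta/d_x}. \tag{B.6}
$$

Let $x_0$ be the base of the half containing $x$, and let $\Delta_0=\operatorname{dist}(x_0,I)$. Call $I$ *far* from $x$ if $2d_x\le2^i<\Delta_0$ for some integer $i$. If $I$ is not far, then $\Delta\le5d_x$. If $I$ is far, then $\Delta\le2\Delta_0$, and the identity
$$
\frac{e(x_0,y)}{e(x,y)}=\Big(1+\frac{x-x_0}{x_0-y}\Big)\Big(1+\frac{x-x_0}{x_0-\zeta_I}\Big)
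$$
gives $|e(x,y)-e(x_0,y)|\le3(d_x/\Delta_0)|e(x,y)|$. Define
$$
\tilde S_y(x)=\frac{F_I(x)}{x-\zeta_I}+\mathbf 1_{\{I\text{ far from }x\}}\,F_I(x)\,e(x_0,y).
$$
By (B.6), $|F_I(x)-(x-y)\tilde S_y(x)|\lesssim\tau$ in both cases.

As $y$ varies, the first term of $\tilde S_y$ contributes one function per gap. For the second term, consider a half with $n_0$ occupied integers. It splits into at most $n_0+2$ intervals on which the set of far gaps is constant. On each of these, the second term is a linear combination of $v$ and $vt$. By Lemma 7, the functions $\tilde S_y$ span a space of dimension $\lesssim r+k$.

Finally, put $\hat p_y=p_0+\pi_{r-1}\ell^I(t)$, and let $\vartheta$ be $\pi_{r-1}/a$ divided by its modulus. By (B.2), $|w(G-\hat p_y/a)-\vartheta F_I|\lesssim\tau$. Hence (8) holds with $S_y=\vartheta\tilde S_y$. $\blacksquare$

## Appendix C. Proof of Proposition 5

Let $\epsilon$ be the absolute multiple of $\tau$ that bounds (8). Choose an integer $M\lesssim r+k$, depending only on $r$ and $k$, with $M\ge2\dim\mathcal S$ and $M\ge1$. Put $m=M+r$. Let $Z$ be the union of the exceptional sets in Proposition 4 over all integers $\Omega\ge1$.

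For $x\notin Z$, define a Hermitian form on pairs of polynomials of degree at most $m$ by
$$
H_x(p,q)=w(x)^2|G(x)q(x)-p(x)|^2-2\epsilon^2|q(x)|^2.
$$
We claim that for every finitely supported probability measure $\rho$ on $\mathbb R\setminus Z$, there is a nonzero pair with $\int H_x(p,q)\,d\rho\le0$.

If $\rho$ has at most $M$ atoms, take $q=1$ and let $p$ interpolate $G$. Otherwise, fix an integer $\Omega$ such that $[-\Omega,\Omega]$ contains the support. Let $\varpi$ be the orthogonal polynomial of degree $M$ for the measure $|a|^2\rho$. Its zeros $y_1,\dots,y_M$ are simple and lie in $[-\Omega,\Omega]$. By Gaussian quadrature, the polynomials $e_i=b_i\varpi/(x-y_i)$ are orthonormal in $L^2(|a|^2\rho)$ for suitable constants $b_i$.

For $z\in\mathbb C^M$, put
$$
q=a\sum_iz_ie_i,\qquad p=\sum_iz_ie_i\hat p_{y_i}.
$$
Then $\int|q|^2d\rho=|z|^2$. By (8),
$$
w(Gq-p)=a\sum_iz_ie_i\varepsilon_i+a\varpi\sum_iz_ib_iS_{y_i},\qquad|\varepsilon_i|\le\epsilon.
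$$
The second sum vanishes for $z$ in a subspace of dimension at least $M/2$. The first term defines a map from $\mathbb C^M$ to $L^2(\rho)$ whose squared Hilbert–Schmidt norm is at most $M\epsilon^2$. So some unit vector of the subspace has an image of squared norm at most $2\epsilon^2$. This proves the claim.

By the minimax theorem, for each finite subset of $\mathbb R\setminus Z$ there is a positive semidefinite matrix $Y$ of trace one with $\operatorname{trace}(YH_x)\le0$ on that subset. By compactness, one $Y$ works for all $x\notin Z$. Decomposing $Y$ into rank-one terms gives pairs $(p_i,q_i)$, not all zero, with
$$
w^2\sum_i|Gq_i-p_i|^2\le2\epsilon^2\sum_i|q_i|^2\quad\text{almost everywhere.}
$$
The $q_i$ cannot all vanish, since the $p_i$ would then vanish too. Put $\Psi=\sum_i|q_i|^2$ and $\Phi=\sum_ip_i\bar q_i$ on the real axis. The Cauchy–Schwarz inequality gives $w|G\Psi-\Phi|\le\sqrt2\,\epsilon\Psi$. $\blacksquare$

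## Appendix D. Proof of Theorem 1

Replacing $w$ by its template does not increase the $\sigma_i$ and changes errors by a factor of at most two. So assume that $w$ is a nonzero template. The rank of $L$ is then the order of $G$. If $\sigma_{r+1}=0$, take $\hat G=G$.

Otherwise, we use the propositions with $2r$ in place of $r$ and with $\tau=\frac2r\sum_{i>r}\sigma_i$. This is allowed, because
$$
\sum_i\min(\sigma_i,\sigma_{2r+1})\le2\sum_{i>r}\sigma_i<2r\tau.
$$

Let $\mathcal C$ be the compact convex set of polynomials $\Psi\ge0$ of degree at most $2m$ with $\int\Psi\,(1+x^2)^{-m-1}dx=1$. Each has a unique factorization $\Psi=\psi\psi^\#$, where $\psi$ has no zeros in the open upper half-plane, $\psi(j)>0$, and $\psi^\#(x)=\overline{\psi(\bar x)}$. By uniqueness and Hurwitz's theorem, $\psi$ depends continuously on $\Psi$.

The function $\theta=\psi/\psi^\#$ is analytic in the lower half-plane and unimodular on $\mathbb R$. Write $G=D+C(xI-\mathsf A)^{-1}\mathsf B$ with $\mathsf A=jA$ and $\mathsf B=jB$. Define the stable plant
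$$
G_\Psi=C\,\theta(\mathsf A)(xI-\mathsf A)^{-1}\mathsf B.
$$
It depends continuously on $\Psi$, and $\psi G-\psi^\#G_\Psi$ is a polynomial $h$ of degree at most $m$.

In particular, $\theta G-G_\Psi$ is bounded and analytic in the lower half-plane. Therefore $\Pi_+(G_\Psi F)=\Pi_+\big(\theta\,\Pi_+(GF)\big)$ for $F\in H^2_-$. By (3), the singular values of $G_\Psi$ are at most those of $G$. Proposition 5 thus applies to every $G_\Psi$ with the same $\tau$ and $m$.

It follows that the sets
$$
\mathcal T(\Psi)=\{\Psi_1\in\mathcal C:\ w|G_\Psi\Psi_1-\Phi|\le c_*\tau\Psi_1\text{ a.e. for some }\Phi\text{ with }\deg\Phi\le2m\}
$$
are nonempty and convex. The graph of $\mathcal T$ is closed, because $w$ is bounded below on some interval and so the polynomials $\Phi$ stay bounded. Kakutani's fixed-point theorem gives $\Psi\in\mathcal T(\Psi)$. With the corresponding $\Phi$ and $h$, put $g=(h\psi+\Phi)/\psi^2$. Then
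$$
G-g=\frac{\psi^\#}{\psi}\Big(G_\Psi-\frac\Phi\Psi\Big),\qquad\text{so}\qquad\|w(G-g)\|_\infty\le c_*\tau.
$$
The function $g$ has degree at most $2m$ and no pole in the open upper half-plane.

It may have a pole at some $x_1\in\mathbb R\cup\{\infty\}$. Since $wg$ is bounded, $w$ then tends to zero at $x_1$. Multiply $g$ by
$$
b_\delta=\frac{x-x_1}{x-x_1+j\delta},\qquad\text{or by}\quad b_\delta=\frac1{1-j\delta x}\quad\text{if }x_1=\infty,
$$
with $\delta>0$. This moves one pole into the open lower half-plane without raising the degree. Moreover,
$$
w|G-b_\delta g|\le w|G-g|+w|G|\,|1-b_\delta|,
$$
and the last term tends to zero in the essential supremum as $\delta\to0$. After finitely many such steps, $g$ is proper and stable, with error at most $2c_*\tau$.

Finally, $\hat G(x)=\frac12\big(g(x)+\overline{g(-\bar x)}\big)$ has real coefficients as a function of $s$. It is stable and has order at most $4m\lesssim r+k$. Since $G$ is real and $w$ is even, its error is also at most $2c_*\tau$. This proves (4). $\blacksquare$

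## Appendix E. Proof of Theorem 2

Let $\Lambda$ be large. Put $w=\Lambda^{-2}$ for $|\omega|\le\Lambda^2$, put $w=\Lambda^{-2i}$ for $\Lambda^{2i-2}<|\omega|\le\Lambda^{2i}$ and $2\le i\le k$, and put $w=0$ beyond $\Lambda^{2k}$. With $a_i=\Lambda^{2i+1}$, let
$$
H(s)=\sum_{i=1}^{k-1}\frac{(-1)^ia_i}{s+a_i},\qquad G(s)=(s+1)H(s),\qquad\tilde w=|j\omega+1|\,w.
$$
We have $G[s,s']=(s+1)H[s,s']+H(s')$, and the last term has rank one. Hence $\sum_{i>1}\sigma_i$ is at most the nuclear norm of the operator (3) for the plant $H$ and the weight $\tilde w$.

Now $\tilde w\le2$ everywhere, and $\tilde w\le2|\omega|\Lambda^{-2i-2}$ for $\Lambda^{2i}<|\omega|\le\Lambda^{2i+2}$. Splitting the integral at these two frequencies gives
$$
\int\frac{\tilde w^2}{\omega^2+a_i^2}\,d\omega\le\frac{24}{\Lambda a_i}.
$$
The $i$-th term of $H$ therefore contributes a rank-one operator of norm at most $\sqrt{24\pi/\Lambda}/(2\pi)\le2\Lambda^{-1/2}$. So $\sum_{i>1}\sigma_i\le2k\Lambda^{-1/2}$, which is below $\delta$ for large $\Lambda$.

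At the $k$ frequencies $\omega_i=\Lambda^{2i}$, the function $\tilde w$ is continuous from the left and at least one. As $\Lambda\to\infty$, the values $H(j\omega_i)$ tend alternately to $0$ and $(-1)^{k-1}$. Take $\Lambda$ so large that they are within $1/4$ of these limits.

Let $\hat G$ be real and stable, of order $q$, with weighted error below $1/4$. Then
$$
\operatorname{Re}\frac{\hat G(j\omega)}{j\omega+1}-\frac{(-1)^{k-1}}2
$$
alternates in sign at the $\omega_i$. It is a rational function of $\omega^2$ of degree at most $q+1$, without poles for real $\omega$. Hence $q+1\ge k-1$. $\blacksquare$

## Appendix F. Proof of Proposition 6

Let $(\tilde A,\tilde B)$ describe the cascade of the weight $(A_i,B_i,C_i,D_i)$ and the plant, with the weight states listed first. After a Schur complement, the extended reachability inequality reads
$$
\begin{bmatrix}\tilde P-\tilde B\tilde B^T&\tilde A\tilde R\\ \tilde R\tilde A^T&2\tilde R-\tilde P\end{bmatrix}\succ0,\qquad\tilde R=\operatorname{diag}(R_i,R).
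$$
Congruence with $[I,\,-\tilde A]$ gives $\tilde P\succ\tilde A\tilde P\tilde A^T+\tilde B\tilde B^T$. So $\tilde P$ dominates the reachability Gramian of the cascade, whose plant block is Enns' Gramian $P$. Since $2\tilde R\succ\tilde P$, we obtain $2R\succeq P$. In the same way, $2N\succeq Q$. Thus $2\sqrt{\lambda_i(RN)}\ge\sigma_i$, which is the first claim.

Congruence with $[I,\,-I]$ gives
$$
(I-\tilde A)\tilde R+\tilde R(I-\tilde A)^T\succ\tilde B\tilde B^T.
$$
The matrix $Y=[BC_i(I-A_i)^{-1},\ I]$ satisfies $Y(I-\tilde A)=[0,\ I-A]$ and $Y\tilde B=BW(1)$. A further congruence with $Y$ yields $(I-A)R+R(I-A)^T\succeq BB^T$. Since $A-I$ is Hurwitz, $R$ dominates the continuous-time reachability Gramian of $(A-I,B)$. For a minimal plant, this Gramian and $Q$ are positive definite and independent of $W$. The second claim follows. $\blacksquare$
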